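# A Sharp Computational Threshold for Learning Nearest-Neighbor Imputation Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor imputation can be tuned so that the completed samples are likely under a kernel density estimate. The F3I algorithm of Bordoloi et al. does so with one weight vector shared by all samples. However, its regret guarantee rests on a concavity condition that requires a bandwidth $h>N^{2/3}/2$ for $N$ samples in the unit ball. We determine how far this requirement can be relaxed, for worst-case data in the unit ball and an unbounded number of neighbors. First, the objective is concave for $h\ge 1/2$. Below $1/2$, it can be maximized in polynomial time up to an additive error arbitrarily close to $\Gamma(h)$, the Curie–Weiss free energy at inverse temperature $1/(2h)$. Second, both statements are sharp. Maximization is NP-hard at every fixed $h<1/2$, and when $h$ is part of the input, reaching error $\theta\,\Gamma(h)$ is NP-hard for every $\theta<1$. Finally, assume that the time exponent of $\ell$-Clique is unbounded. Then at every fixed $h<1/2$, a regret bound that is polynomial in the input size must contain a linear term for every polynomial-time learner, even one that knows the ground truth.

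## 1 Introduction

Averaging a few similar samples is among the most common ways of filling in a missing value [2]. The weights in that average are usually fixed in advance. Bordoloi, Réda, Bej and Wolkenhauer [1] proposed to learn them. Their algorithm, F3I, gives one weight to each neighbor rank and uses an online learner to increase the log-density of the imputed samples under a Gaussian kernel estimate. Its regret analysis needs this objective to be concave, and the bandwidth $h$ is chosen for that purpose.

The resulting bandwidth is large. The cubic inequality behind [1, Proposition C.2] forces $h>N^{2/3}/2$, so the kernel is almost constant across the data. Yet a density estimate can only separate clusters when its bandwidth is small. It is natural to ask whether a better analysis, or a better learner, could extend the guarantee to such bandwidths. We show that in the worst case the problem becomes hard exactly at the bandwidth where the estimate can first have two separated modes. We also find the error that efficient algorithms must accept just past that point.

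## 2 Related work

Several imputers combine neighbors, kernels and optimization. Lalande and Doya [3] use kernel estimates to impute multimodal data. Sadhukhan et al. [4] obtain neighbor weights from a convex program. Basteri et al. [5] fit a kernel density by a program that is convex for fixed hyperparameters. We know of no lower bound for the objective of [1], and of no guarantee for it outside the concave regime.

Bardet et al. [6, Section 2.1] show that a measure on a ball, convolved with a Gaussian, is log-concave once the standard deviation exceeds the radius. Concavity for $h\ge1/2$ follows from their computation, and we do not claim it as new. Below that threshold, they write the log-density as a concave function plus a perturbation whose bound grows with the dimension. We give the optimal bound on the distance to a concave function, which is dimension-free.

Finding the mode of a kernel estimate is studied in [7, 8], and [8] proves NP-hardness for box kernels. Our hardness has another source. In our instances the estimate is essentially a mixture of four Gaussians with coplanar centers, and the difficulty comes from sharing the weights between samples.

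General quadratic optimization on the simplex is NP-hard [9] and has an approximation scheme [10]. Our scheme follows Barman's use of Maurey's sampling argument [11]. Reductions from two-prover games to quadratic and norm maximization over polytopes go back to [12, 13]. Our reduction from Clique borrows Lin's linear encoding of a clique [14] and the plane test of Raz and Safra [15]. The Curie–Weiss critical point also marks a hardness threshold for sampling Ising models under spectral constraints [16].

### 2.1 Contributions

In Section 3, we show that the objective is within $\Gamma(h)$ of an explicit concave function, and we derive two algorithms. In Section 4, we prove that neither the threshold $1/2$ nor the factor in front of $\Gamma(h)$ can be lowered unless P = NP; the second statement takes $h$ as part of the input. Under further complexity assumptions, we treat fixed bandwidths with constant error and show that our approximation scheme is nearly optimal. Section 5 transfers these results to regret. It shows that, as $h\uparrow1/2$ and under the Clique assumption, the unmodified F3I learner is within a factor $3+o(1)$ of the best linear term available to any fixed polynomial time budget.

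### 2.2 Notation

As in [1], $N$, $F$ and $K\ge2$ are the numbers of samples, features and neighbors, and $\triangle_K$ is the probability simplex. The incomplete matrix is $X$ and the ground truth is $X^\star$. Norms are Euclidean unless indicated, and $\mathbb E_i$ is a uniform average over the index $i$. We set
$$\lambda\triangleq\frac1{2h},\qquad \delta\triangleq\lambda-1,$$
so that $h<1/2$ means $\delta>0$. Inputs are rational, $L$ is their bit length, and algorithms are deterministic.

## 3 Maximizing the F3I objective at any bandwidth

F3I first computes a matrix $X^0$ by uniform $K$-nearest-neighbor imputation. For each missing entry, this step searches the rows in which that feature is observed, using the Euclidean distance on commonly observed features. The rows $\boldsymbol z_1,\dots,\boldsymbol z_N$ of $X^0$ define, up to a constant factor,
$$D_0(\boldsymbol x)\triangleq\frac1N\sum_{j\le N}e^{-\lambda\|\boldsymbol x-\boldsymbol z_j\|^2/2}.$$

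Given a current completion $X'$, each row $\boldsymbol x'_i$ lists its $K$ nearest points among $\boldsymbol z_1,\dots,\boldsymbol z_N$ by increasing Chebyshev distance. The row $\boldsymbol x_i(\boldsymbol\alpha)$ keeps the observed entries and fills the others with the $\boldsymbol\alpha$-weighted average of this list. Thus $\boldsymbol x_i(\boldsymbol\alpha)=\boldsymbol o_i+Z_i\boldsymbol\alpha$, where $\boldsymbol o_i$ is the observed part and the columns of $Z_i$ are the listed neighbors, set to zero on the observed features. For $\eta\ge0$, the objective is
$$G(\boldsymbol\alpha,X')\triangleq\frac1N\sum_{i\le N}\log\frac{D_0(\boldsymbol x_i(\boldsymbol\alpha))}{D_0(\boldsymbol x'_i)}-\eta\|\boldsymbol\alpha\|^2 .$$

In round $s$, a learner picks $\boldsymbol\alpha^s\in\triangle_K$, which turns $X^{s-1}$ into $X^s$. A weight vector is *$\varepsilon$-optimal* if it maximizes $G(\cdot,X')$ on $\triangle_K$ up to an additive error $\varepsilon$.

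### 3.1 Theoretical assumptions

The first assumption holds throughout. It is contained in Assumptions B.5 and B.6 of [1].

**Assumption 3.1.** Bounded data. Every feature is observed in at least $K$ rows, and $\|\boldsymbol z_j\|\le1$ for all $j$.

The next two are used only where they are named.

**Assumption 3.2.** Unbounded Clique exponent. There is no constant $A$ such that, for every fixed $\ell$, the existence of an $\ell$-clique in an $n$-vertex graph can be decided in time $\mathcal O(n^A)$.

**Assumption 3.3.** Hardness of 3SAT. For no $c<1$ can 3SAT formulas of size $n$ be decided in time $2^{\mathcal O(n^c)}$.

Assumption 3.2 is the nonuniform form of FPT $\ne$ W[1]. Assumption 3.3 is a weakening of the Exponential Time Hypothesis, which we do not use. See [17] for lower bounds under weakened hypotheses of this kind.

### 3.2 The distance from the objective to a concave function

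For $r\in[0,1]$, let
$$J(r)\triangleq\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r)=\sum_{l\ge1}\frac{r^{2l}}{2l(2l-1)},$$
$$\chi(r)\triangleq\frac{\lambda r^2}2-J(r),\qquad\Gamma(h)\triangleq\max_{r\in[0,1]}\chi(r).$$
The number $\Gamma(h)$ is the Curie–Weiss free energy at inverse temperature $\lambda$. Since $\chi(r)=\delta r^2/2-r^4/12-r^6/30-\cdots$, it vanishes for $h\ge1/2$. For $h<1/2$,
$$0<\Gamma(h)\le\tfrac34\delta^2,\qquad\text{and}\qquad\Gamma(h)=\tfrac34\delta^2-\mathcal O(\delta^3)\ \text{ as }h\uparrow\tfrac12. \tag{1}$$

**Proposition 3.4.** Sharp distance to concavity. *There is a concave function $\hat f$ on $\mathbb R^F$ with $\log D_0\le\hat f\le\log D_0+\Gamma(h)$. For every $h$, the constant $\Gamma(h)$ is the smallest one that is valid for all centers in the unit ball.*

### 3.3 Two procedures to maximize the objective

**Theorem 3.5.** Upper bounds on the optimization error. *Under Assumption 3.1:*

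1. *If $h\ge1/2$, then $G$ is concave in $\boldsymbol\alpha$.*
2. *For any $h>0$ and $\tau\in(0,1)$, a $(\Gamma(h)+\tau)$-optimal vector can be found in time $\mathrm{poly}(L,\log(1/\tau))$.*
3. *For any $h<1/2$ and $\varepsilon\in(0,1)$, an $\varepsilon$-optimal vector can be found in time $K^{\lceil\lambda\delta/\varepsilon\rceil}\,\mathrm{poly}(L,\log(1/\varepsilon))$.*

*The degrees of these polynomials are absolute constants.*

The proofs of both results are in Appendix A.

## 4 Lower bounds

We call an instance *frozen* if the neighbor lists of its incomplete rows are the same in every round, whatever weights are played. The three theorems below hold for every fixed $\eta\ge0$ and $\theta\in(0,1)$. They hold already on frozen instances with $X'=X^0=X^\star$.

**Theorem 4.1.** Sharp NP-hardness.

1. *For every fixed $h<1/2$, it is NP-hard to find an $\varepsilon$-optimal vector, with $1/\varepsilon$ given in unary.*
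2. *When $h\in[1/4,1/2)$ is part of the input, it is NP-hard to find a $\theta\,\Gamma(h)$-optimal vector.*

When both $h$ and $\varepsilon$ are fixed, Theorem 3.5 gives a polynomial-time algorithm. The threshold $\Gamma(h)$ then appears in the degree of the polynomial.

**Theorem 4.2.** The threshold at a fixed bandwidth. *Under Assumption 3.2, for every $A\ge1$ there is $\varepsilon_A>0$, depending only on $A$ and $\theta$, with the following property. For every fixed $h<1/2$, no algorithm finds a $\min\{\theta\,\Gamma(h),\varepsilon_A\}$-optimal vector in time $\mathcal O(L^A)$.*

For instance, one fixed polynomial suffices for error $1.01\,\Gamma(h)$. Under Assumption 3.2, the degree needed for error $0.99\,\Gamma(h)$ tends to infinity as $h\uparrow1/2$.

**Theorem 4.3.** Near-optimality of the approximation scheme. *Under Assumption 3.3, for every $c<1$:*

1. *For fixed $h<1/2$, no algorithm finds an $\varepsilon$-optimal vector for all $\varepsilon\in(0,1)$ in time $L^{\mathcal O(\varepsilon^{-c})}$.*
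2. *No algorithm finds a $\theta\,\Gamma(h)$-optimal vector for all $h\in[1/4,1/2)$ in time $L^{\mathcal O(\delta^{-c})}$.*

By Theorem 3.5 and (1), both running times are achieved with $c=1$.

All three theorems come from one reduction, which starts from the following problem.

**Definition 4.4.** Agreement systems. An agreement system has $B$ blocks, with finite nonempty alphabets $\Sigma_1,\dots,\Sigma_B$, and a nonempty list of tests. A test $(i,i',\phi,\phi')$ consists of two blocks and two maps from $\Sigma_i$ and $\Sigma_{i'}$ to a common set. Let $d$ be the largest number of test ends at one block, a test with $i=i'$ counting twice. For vectors $\boldsymbol y_i\in\mathbb R^{\Sigma_i}$, write $\phi\boldsymbol y_i$ for the push-forward and set
$$V(\boldsymbol y)\triangleq\frac1{Bd}\sum_{\text{tests}}\|\phi\boldsymbol y_i-\phi'\boldsymbol y_{i'}\|^2 .$$

- The system is *solvable* if some labels $\sigma_i\in\Sigma_i$ satisfy $\phi(\sigma_i)=\phi'(\sigma_{i'})$ in every test.
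- It is *$(\gamma,C)$-diffuse* if all probability vectors $\boldsymbol y_1,\dots,\boldsymbol y_B$ satisfy $\mathbb E_i\|\boldsymbol y_i\|^2\le\gamma+C\,V(\boldsymbol y)$.

**Proposition 4.5.** From agreement systems to imputation. *Fix a rational $\theta\in(0,1)$, $\eta\ge0$ and $h_0>0$, and let $\gamma=(1-\theta)/21$. Consider an agreement system with $B$ blocks, a bandwidth $h\in[h_0,1/2)$, a number $C\ge1$, and positive rationals $\rho$ and $\zeta^2$ such that*
$$\rho\le\min\Big\{\delta,\ \frac{\gamma^2}{256},\ \frac1{12C}\Big\},\qquad\zeta^2\le\min\Big\{3\rho,\ \frac1{16B}\Big\}. \tag{2}$$
*Let $n$ be the bit length of these data and $g\triangleq\rho\zeta^2/4$. A frozen instance with $X^0=X^\star$ can be built in time $\mathcal O((n/g)^b)$, where $b$ depends only on $\theta$. Given any $\theta g$-optimal vector for this instance, one can distinguish in polynomial time between a solvable system and a $(\gamma,C)$-diffuse one.*

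The proof is in Appendices B and C. Each incomplete row sees a log-density with two peaks. In a solvable system, one weight vector moves every row toward a peak. In a diffuse system, rows can leave the valley between the peaks only by paying a larger penalty in other coordinates.

**Lemma 4.6.** Hard agreement systems. *Fix $\gamma\in(0,1)$.*

1. *A 3SAT formula of size $n$ can be mapped in polynomial time to a system with $B\le n^{1+o(1)}$ blocks. The system is solvable if the formula is satisfiable, and $(\gamma,1)$-diffuse otherwise.*
2. *For every $\ell\ge3$, there are $B$ and $C\ge1$, depending only on $\ell$ and $\gamma$, such that an $n$-vertex graph with at least one edge can be mapped in time $\mathcal O(n^4)$ to a system with $B$ blocks. The system is solvable if the graph has an $\ell$-clique, and $(\gamma,C)$-diffuse otherwise.*

The proof is in Appendix D.

*Proof of Theorems 4.1 and 4.3.* We may increase $\theta$ to make it rational. Apply Proposition 4.5 to the systems of Lemma 4.6(1), with $C=1$.

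For fixed $h$, take $\rho=\min\{\delta,\gamma^2/256\}$ and $\zeta^2=\min\{3\rho,1/(16B)\}$. Then an error $\varepsilon=\theta g=\Theta(1/B)$ suffices to decide the formula.

For variable $h$, choose $h$ so that $\delta=\min\{\gamma^2/256,1/(48B)\}$, and take $\rho=\delta$ and $\zeta^2=3\delta$. Then $g=\frac34\delta^2\ge\Gamma(h)$ by (1), so an error $\theta\,\Gamma(h)$ suffices. This proves Theorem 4.1.

In the two cases, respectively $1/\varepsilon$ and $1/\delta$ is $\mathcal O(B)\le n^{1+o(1)}$, and $L=n^{\mathcal O(1)}$. An algorithm excluded by Theorem 4.3 would therefore decide 3SAT in time $2^{n^{c+o(1)}}$, contrary to Assumption 3.3. ∎

*Proof of Theorem 4.2.* Again take $\theta$ rational. Given $\ell$, take $B$ and $C$ from Lemma 4.6(2), and let
$$\rho_\ell=\min\{\gamma^2/256,\ 1/(12C),\ 1/(48B)\}.$$
Apply Proposition 4.5 with the constants $\rho=\min\{\delta,\rho_\ell\}$ and $\zeta^2=3\rho$. By (1),
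$$\theta g=\tfrac34\theta\rho^2\ge\min\{\theta\,\Gamma(h),\ \tfrac34\theta\rho_\ell^2\}.$$
An algorithm that reaches the latter error in time $\mathcal O(L^A)$ decides $\ell$-Clique in time $\mathcal O(n^{b'A})$, where $b'$ depends only on $\theta$. By Assumption 3.2, this is impossible for some $\ell$ depending only on $A$ and $\theta$. Set $\varepsilon_A=\frac34\theta\rho_\ell^2$ for this $\ell$. ∎

## 5 Consequences for the regret of F3I

For a learner run for $t$ rounds without early stopping, let
$$\mathcal R_G(t)\triangleq\max_{\boldsymbol\alpha\in\triangle_K}\sum_{s\le t}\big(G(\boldsymbol\alpha,X^{s-1})-G(\boldsymbol\alpha^s,X^{s-1})\big).$$
The proof of [1, Theorem 4.4] bounds this quantity by a multiple of $\sqrt t$. It then pays a term linear in $t$ to replace $G$ with $G_\star$, the same objective with the kernel estimate built on $X^\star$. The authors suggest that better density estimates might remove that term. Below $h=1/2$ a second linear term appears, and it is present even when $G=G_\star$.

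**Theorem 5.1.** The linear term below the threshold. *Under Assumption 3.1:*

1. *Some learner plays $t$ rounds in time $\mathrm{poly}(L,t)$ and has $\mathcal R_G(t)\le1+\Gamma(h)\,t$ for all $h$.*
2. *For $h<1/2$, F3I with AdaHedge has $\mathcal R_G(t)\le\mathcal O\big((\lambda+\eta)(\sqrt{t\log K}+\log K)\big)+\frac94\delta^2t$.*
3. *Suppose also that Assumption 3.2 holds. For every integer $A\ge1$ and $\theta\in(0,1)$, there is $c_A>0$ such that, for all fixed $h<1/2$ and $\eta\ge0$, no learner running in time $\mathcal O((Lt)^A)$ guarantees*
$$\mathcal R_G(t)\le\mathcal O(L^At^{1-1/A})+\min\{\theta\,\Gamma(h),c_A\}\,t .$$
*This holds even on instances with $X^0=X^\star$, where $G=G_\star$.*

*Proof.* For part 1, apply Theorem 3.5(2) in round $s$ with $\tau=2^{-s}$. The solver needs only $X^0$, the mask and the current neighbor lists, so bit lengths do not accumulate.

For part 2, Lemma A.1 gives
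$$G(\boldsymbol\alpha,X^{s-1})-G(\boldsymbol\alpha^s,X^{s-1})\le\langle\nabla G(\boldsymbol\alpha^s,X^{s-1}),\boldsymbol\alpha-\boldsymbol\alpha^s\rangle+\tfrac94\delta^2 .$$
The partial derivatives of $G$ are at most $3\lambda+2\eta$ in absolute value. On linear gains with coefficients in $[-S,S]$, AdaHedge has regret $\mathcal O(S(\sqrt{t\log K}+\log K))$ [20]. Summing over $s$ gives the claim.

For part 3, run such a learner on a frozen instance for $t=L^{A^2+A}$ rounds. The functions $G(\cdot,X^{s-1})$ differ only by constants. So the best iterate, selected with evaluation accuracy $1/L$, has error at most $\min\{\theta\,\Gamma(h),c_A\}+\mathcal O(1/L)$. This takes time $\mathcal O(L^{A'})$, where $A'$ depends only on $A$. Apply Theorem 4.2 with $A'$ and $(1+\theta)/2$. Choosing $c_A=\varepsilon_{A'}/2$ gives a contradiction. ∎

## 6 Limitations

Our results have three main limitations. First, the lower bounds are conditional and concern the worst case. Missingness in the hard instances depends only on always-observed features, but the data do not follow the independent Gaussian model of [1]. Second, $K$ and $F$ grow with the instance, so we do not rule out efficient optimization with few neighbors. Third, the error $\Gamma(h)$ is shown to be computationally optimal only as $h$ approaches $1/2$, although Proposition 3.4 is sharp at every $h$.

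## 7 Discussion

The bandwidth that guarantees a concave F3I objective can be lowered from order $N^{2/3}$ to $1/2$. Any smaller bandwidth makes the weight problem NP-hard. Under Assumption 3.2, for any sufficiently large fixed polynomial time budget, the best coefficient of $t$ in the regret is $(\frac34+o(1))\delta^2$ as $h\uparrow1/2$. The original learner achieves $\frac94\delta^2$. It remains open whether the problem is tractable below the threshold for random multimodal data.

## A Properties of the objective function

For $\boldsymbol\pi\in\triangle_N$, let $\boldsymbol m_\pi=\sum_j\pi_j\boldsymbol z_j$ and $H(\boldsymbol\pi)=-\sum_j\pi_j\log\pi_j$.

*Proof of Proposition 3.4.* The Gibbs variational formula gives
$$\log(ND_0(\boldsymbol x))=\max_{\boldsymbol\pi}\Big\{H(\boldsymbol\pi)-\frac\lambda2\sum_j\pi_j\|\boldsymbol x-\boldsymbol z_j\|^2\Big\}=\max_{\boldsymbol\pi}\big\{W(\boldsymbol x,\boldsymbol\pi)+\chi(\|\boldsymbol m_\pi\|)\big\},$$
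where
$$W(\boldsymbol x,\boldsymbol\pi)\triangleq H(\boldsymbol\pi)+J(\|\boldsymbol m_\pi\|)-\frac\lambda2\|\boldsymbol x-\boldsymbol m_\pi\|^2-\frac\lambda2\sum_j\pi_j\|\boldsymbol z_j\|^2 .$$

We first show that $W$ is jointly concave. It suffices to treat $H(\boldsymbol\pi)+J(\|\boldsymbol m_\pi\|)$. This is immediate if all centers coincide. Otherwise $\|\boldsymbol m_\pi\|<1$ in the relative interior of $\triangle_N$.

Fix such a $\boldsymbol\pi$ and a direction $\boldsymbol v$ with $\sum_jv_j=0$. The second derivative of $H$ is $-\sum_jv_j^2/\pi_j$. The derivative of $\boldsymbol m_\pi$ is $\dot{\boldsymbol m}=\sum_jv_j(\boldsymbol z_j-\boldsymbol m_\pi)$, and the Cauchy–Schwarz inequality gives
$$\|\dot{\boldsymbol m}\|^2\le\Big(\sum_j\frac{v_j^2}{\pi_j}\Big)\sum_j\pi_j\|\boldsymbol z_j-\boldsymbol m_\pi\|^2\le\Big(\sum_j\frac{v_j^2}{\pi_j}\Big)(1-\|\boldsymbol m_\pi\|^2).$$
The Hessian of $\|\boldsymbol m\|^{2l}$ is at most $2l(2l-1)\|\boldsymbol m\|^{2l-2}I$. By the series for $J$, the Hessian of $J(\|\boldsymbol m\|)$ is at most $(1-\|\boldsymbol m\|^2)^{-1}I$. Hence the two second derivatives have a nonpositive sum, and $W$ is concave.

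Next, $\chi'(r)=\lambda r-\operatorname{artanh}r$ is concave, vanishes at $0$, and tends to $-\infty$ at $1$. So there is $r_*\in[0,1)$ such that $\chi$ increases from $0$ to $\Gamma(h)$ on $[0,r_*]$ and is concave and decreasing on $[r_*,1]$. The function $\hat\chi(r)\triangleq\chi(\max\{r,r_*\})$ is concave and nonincreasing, and $0\le\hat\chi-\chi\le\Gamma(h)$. Therefore $\hat\chi(\|\boldsymbol m_\pi\|)$ is concave in $\boldsymbol\pi$, and
$$\hat f(\boldsymbol x)\triangleq\max_{\boldsymbol\pi}\big\{W(\boldsymbol x,\boldsymbol\pi)+\hat\chi(\|\boldsymbol m_\pi\|)\big\}-\log N$$
is concave and satisfies both inequalities.

For sharpness, take the two centers $\pm1$ on the line. Then
$$\log D_0(u)-\log D_0(0)=\log\cosh(\lambda u)-\lambda u^2/2 .$$
Since $\log\cosh(\lambda u)=\max_{|r|\le1}\{\lambda ur-J(|r|)\}$, this even function has maximum $\Gamma(h)$. Every concave majorant of $\log D_0$ is thus at least $\log D_0(0)+\Gamma(h)$ at $0$. ∎

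*Proof of Theorem 3.5.* Part 1 follows from Proposition 3.4, because $\Gamma(h)=0$ and $\boldsymbol x_i(\boldsymbol\alpha)$ is affine.

The concave functions below are defined on products of simplices. They are $1/2$-Hölder with constants $2^{\mathrm{poly}(L)}$, and they can be evaluated to any number of bits in polynomial time. The ellipsoid method therefore maximizes them to accuracy $\tau$ in time $\mathrm{poly}(L,\log(1/\tau))$ [21, Chapter 4].

For part 2, maximize
$$\frac1N\sum_i\big(W(\boldsymbol x_i(\boldsymbol\alpha),\boldsymbol\pi_i)+\hat\chi(\|\boldsymbol m_{\pi_i}\|)\big)-\eta\|\boldsymbol\alpha\|^2$$
over $(\boldsymbol\alpha,\boldsymbol\pi_1,\dots,\boldsymbol\pi_N)\in\triangle_K\times(\triangle_N)^N$. Up to an additive constant, its maximum over the $\boldsymbol\pi_i$ lies between $G$ and $G+\Gamma(h)$. So a $\tau$-maximizer yields a $(\Gamma(h)+\tau)$-optimal $\boldsymbol\alpha$.

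For part 3, let $\boldsymbol w(\boldsymbol x)\in\triangle_N$ be proportional to the kernel values at $\boldsymbol x$. Then
$$\nabla\log D_0(\boldsymbol x)=\lambda(\boldsymbol m_{w(\boldsymbol x)}-\boldsymbol x),\qquad\nabla^2\log D_0(\boldsymbol x)=\lambda^2\operatorname{Cov}_{w(\boldsymbol x)}(\boldsymbol z)-\lambda I\preceq\lambda\delta I .$$
Put $\|\boldsymbol v\|_Z^2=\mathbb E_i\|Z_i\boldsymbol v\|^2$. For every $\boldsymbol\nu$, the function $G(\boldsymbol\alpha,X')-\frac{\lambda\delta}2\|\boldsymbol\alpha-\boldsymbol\nu\|_Z^2$ is a concave minorant of $G$.

Let $\boldsymbol\alpha^*$ be optimal, and let $\boldsymbol\nu$ be the empirical distribution of $k=\lceil\lambda\delta/\varepsilon\rceil$ independent draws from $\boldsymbol\alpha^*$. The columns of $Z_i$ have norm at most $1$, so $\|\boldsymbol\alpha^*-\boldsymbol\nu\|_Z^2$ has expectation at most $1/k$. Hence one of the at most $K^k$ possible minorants is within $\varepsilon/2$ of $G$ at $\boldsymbol\alpha^*$. Maximize each of them to accuracy $\varepsilon/4$, and keep the solution whose value of $G$, computed to accuracy $\varepsilon/8$, is largest. ∎

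**Lemma A.1.** Approximate tangent inequality. *If $h<1/2$ and $f=\log D_0$, then $f(\boldsymbol x+\boldsymbol v)\le f(\boldsymbol x)+\langle\nabla f(\boldsymbol x),\boldsymbol v\rangle+\frac94\delta^2$ for all $\boldsymbol x$ and $\boldsymbol v$.*

*Proof.* With $\boldsymbol w=\boldsymbol w(\boldsymbol x)$, the Gibbs formula gives
$$\begin{aligned}f(\boldsymbol x+\boldsymbol v)-f(\boldsymbol x)-\langle\nabla f(\boldsymbol x),\boldsymbol v\rangle&=\max_{\boldsymbol\pi}\big\{\lambda\langle\boldsymbol v,\boldsymbol m_\pi-\boldsymbol m_w\rangle-\mathrm{KL}(\boldsymbol\pi\|\boldsymbol w)\big\}-\tfrac\lambda2\|\boldsymbol v\|^2\\&\le\max_{\boldsymbol\pi}\big\{\tfrac\lambda2\|\boldsymbol m_\pi-\boldsymbol m_w\|^2-\mathrm{KL}(\boldsymbol\pi\|\boldsymbol w)\big\}.\end{aligned}$$
Let $u=\|\boldsymbol\pi-\boldsymbol w\|_1$, so that $\|\boldsymbol m_\pi-\boldsymbol m_w\|\le u$. The refined Pinsker inequality states that $\mathrm{KL}(\boldsymbol\pi\|\boldsymbol w)\ge u^2/2+u^4/36$ [22]. The last expression is thus at most $\max_u(\delta u^2/2-u^4/36)=\frac94\delta^2$. ∎

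## B Prescribing the neighbors of every row

This section shows that any table of vectors can be made to appear as the neighbor lists of F3I. The first column is special, because the first neighbor of a row is its own initial imputation.

**Lemma B.1.** Realization of a table. *Fix $h_0>0$, and let $h\in[h_0,1/2)$ and $\tau\in(0,1)$. Let $(\boldsymbol v_{ik})_{i\le n,\,k\le K}$ be vectors in $\mathbb R^M$ of norm at most $1-\tau$, computable to any precision in polynomial time. Set*
$$S(\boldsymbol v)\triangleq\mathbb E_{j}\,e^{-\lambda\|\boldsymbol v-\boldsymbol v_{j1}\|^2/2},\qquad\Phi(\boldsymbol\alpha)\triangleq\mathbb E_i\log S\Big(\sum_k\alpha_k\boldsymbol v_{ik}\Big).$$
*In time polynomial in the input size and $1/\tau$, one can build a frozen instance that satisfies Assumption 3.1 and has $X^0=X^\star$. In every round, $G$ differs by a constant from the function*
$$U(\boldsymbol\alpha)\triangleq\frac1N\sum_{i\ \mathrm{incomplete}}\log D_0(\boldsymbol x_i(\boldsymbol\alpha))-\eta\|\boldsymbol\alpha\|^2,$$
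*which satisfies $\big|U(\boldsymbol\alpha)+\eta\|\boldsymbol\alpha\|^2-\Phi(\boldsymbol\alpha)\big|\le\tau$ on $\triangle_K$.*

*Proof.* Let $\tau'=\tau/(12\lambda)$. Round each vector to a rational one at distance at most $\tau'$. This changes $\Phi$ by at most $4\lambda\tau'$. Choose an integer $P=\mathcal O(K/\tau)$ with $P\ge4K(e^{2\lambda}+2\lambda)/\tau$, so that $P\ge18$. Put $\omega=\tau'/(9KnP)$ and $Q=\lceil2/\omega\rceil$.

*Construction.* Each data row consists of an always-observed *address* in $\mathbb R\times\mathbb R^P$ and a *payload* in $\mathbb R^M$. The payload is stored by repeating each coordinate $Q^2$ times and dividing by $Q$. This preserves Euclidean distances, while payloads in the unit ball end up within Chebyshev distance $\omega$ of each other. For each $i\le n$, create the following group of rows.

| Rows | Address | Payload |
|---|---|---|
| incomplete row $l$, for $1\le l\le P$ | $\omega\,(5Ki,\ 4K\boldsymbol e_l)$ | missing, with true value $\boldsymbol v_{i1}$ |
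| $K$ identical seed rows | $\omega\,(5Ki,\ \boldsymbol 0)$ | $\boldsymbol v_{i1}$ |
| donor $k$, for $2\le k\le K$ | $\omega\,(5Ki,\ (2K-k)\boldsymbol 1)$ | $\boldsymbol v_{ik}$ |

Addresses have norm at most $\tau'$. So all rows, and all later imputations, lie in the unit ball.

*Initial imputation.* An incomplete row is compared with the complete rows on its address. The seeds of its group are at Euclidean distance $4K\omega$. The donors of its group are at distance at least $K\sqrt{P-1}\,\omega>4K\omega$, and other groups are at distance at least $5K\omega$. The row therefore receives the payload $\boldsymbol v_{i1}$, and $X^0=X^\star$.

*Later rounds.* Whatever its current payload, an incomplete row is within Chebyshev distance $\omega$ of its own row of $X^0$. Its distance to donor $k$ of its group is exactly $(2K+k)\omega\le3K\omega$. Its distance to every other row of $X^0$ is at least $4K\omega$. So its neighbor list is constant and has payloads $\boldsymbol v_{i1},\dots,\boldsymbol v_{iK}$ in this order. Complete rows contribute $0$ to $G$, hence $G-U$ does not depend on $\boldsymbol\alpha$.

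*Error.* Let $\boldsymbol x$ have one of these addresses and a payload $\boldsymbol v$ in the unit ball. Since $N=n(P+2K-1)$,
$$\frac{e^{-2\lambda\tau'^2}S(\boldsymbol v)}{1+2K/P}\le D_0(\boldsymbol x)\le S(\boldsymbol v)+\frac{2K}P .$$
Also $e^{-2\lambda}\le S(\boldsymbol v)\le1$, and at most a fraction $2K/P$ of the rows are complete. The total error is therefore at most
$$4\lambda\tau'+2\lambda\tau'^2+\frac{2K}{P}(e^{2\lambda}+2\lambda)\le\tau .\qquad∎$$

## C Proof of Proposition 4.5

**Step 1: two families of sign patterns.** Let $m=\lceil2\gamma^{-2}\log n\rceil$. Give each label $\sigma$ a codeword $\boldsymbol c(\sigma)\in\{\pm1\}^m$, so that distinct labels satisfy $\langle\boldsymbol c(\sigma),\boldsymbol c(\sigma')\rangle\le\gamma m$. A greedy search succeeds in time $2^m\mathrm{poly}(n)$. Indeed, there are at most $n$ labels, and by Hoeffding's inequality each codeword excludes at most a fraction $e^{-\gamma^2m/2}\le1/n$ of the cube.

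Let $\mathcal S$ be a multiset of $\mathcal O(B^4)$ vectors in $\{\pm1\}^B$ whose coordinates are unbiased and 4-wise independent. For example, evaluate all polynomials of degree at most $3$ over a field of characteristic $2$ at $B$ points, and keep one bit of each value. Set
$$\mathcal T\triangleq\{\boldsymbol\xi\boldsymbol u^\intercal:\boldsymbol\xi\in\mathcal S,\ \boldsymbol u\in\{\pm1\}^m\}.$$
The classical argument for the Gale–Berlekamp switching game [23] shows that
$$[-1,1]^{B\times m}\subseteq\sqrt{3B}\,\operatorname{conv}\mathcal T. \tag{3}$$
To see this, take any $B\times m$ matrix $Y$, with columns $\boldsymbol y^j$. We have $\mathbb E_{\boldsymbol\xi}\langle\boldsymbol\xi,\boldsymbol y^j\rangle^2=\|\boldsymbol y^j\|^2$ and $\mathbb E_{\boldsymbol\xi}\langle\boldsymbol\xi,\boldsymbol y^j\rangle^4\le3\|\boldsymbol y^j\|^4$. Hölder's inequality then gives
$$\max_{T\in\mathcal T}\langle T,Y\rangle\ge\sum_j\mathbb E_{\boldsymbol\xi}|\langle\boldsymbol\xi,\boldsymbol y^j\rangle|\ge\sum_j\frac{\|\boldsymbol y^j\|}{\sqrt3}\ge\frac1{\sqrt{3B}}\sum_{i,j}|Y_{ij}|.$$
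This comparison of support functions proves (3).

**Step 2: a quadratic penalty.** Let $\mathcal C$ be the set of triples $(i,\sigma,T)$ with $i\le B$, $\sigma\in\Sigma_i$ and $T\in\mathcal T$. It has $n^{\mathcal O(\gamma^{-2})}$ elements. For a probability distribution $\boldsymbol\beta$ on $\mathcal C$, define
$$y_i(\sigma)=B\sum_T\beta(i,\sigma,T),\qquad\mu_i=\sum_\sigma y_i(\sigma),\qquad x_{ij}=\sqrt{3B}\sum_{(i',\sigma,T)}\beta(i',\sigma,T)\,T_{ij}.$$
Let $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where
$$\mathcal E_1=\mathbb E_{i,j}\Big(x_{ij}-\sum_\sigma y_i(\sigma)c_j(\sigma)\Big)^2,\qquad\mathcal E_2=V(\boldsymbol y),\qquad\mathcal E_3=\mathbb E_i(\mu_i-1)^2 .$$
The function $\mathcal E$ is a sum of squares of affine functions of $\boldsymbol\beta$. Hence $\mathcal E(\boldsymbol\beta)=\|\sum_{e\in\mathcal C}\beta(e)\boldsymbol w_e\|^2$, where $\boldsymbol w_e$ lists the values of those functions at the point mass on $e$. At a point mass, $\mathcal E_1\le(\sqrt{3B}+\sqrt B)^2$, $\mathcal E_2\le B$ and $\mathcal E_3=B-1$. So $\|\boldsymbol w_e\|^2\le10B$.

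*If the system is solvable, some $\boldsymbol\beta$ has $\mathcal E=0$ and all $x_{ij}\in\{\pm1\}$.* Let $(\sigma_i)$ be a solution. Draw $i$ uniformly and set $\sigma=\sigma_i$. Independently, draw $T$ from a distribution with mean $(c_j(\sigma_i)/\sqrt{3B})_{i,j}$, which exists by (3).

*If the system is $(\gamma,C)$-diffuse, every $\boldsymbol\beta$ satisfies*
$$\mathbb E_{i,j}\,x_{ij}^2\le6\gamma+12C\,\mathcal E. \tag{4}$$
To prove this, write $\boldsymbol y_i=\mu_i\bar{\boldsymbol y}_i$ with probability vectors $\bar{\boldsymbol y}_i$, so that $\boldsymbol y_i-\bar{\boldsymbol y}_i=(\mu_i-1)\bar{\boldsymbol y}_i$. Splitting each quantity into three terms gives $V(\bar{\boldsymbol y})\le3\mathcal E_2+3\mathcal E_3$ and
$$\mathbb E_{i,j}\,x_{ij}^2\le3\mathcal E_1+3\mathcal E_3+3\,\mathbb E_{i,j}\Big(\sum_\sigma\bar y_i(\sigma)c_j(\sigma)\Big)^2 .$$
By the choice of codewords and by diffuseness, the last average is at most $\gamma+\mathbb E_i\|\bar{\boldsymbol y}_i\|^2\le2\gamma+C\,V(\bar{\boldsymbol y})$. Since $C\ge1$, (4) follows.

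**Step 3: the table.** Put $p=1+(1-2\gamma)\rho$, $q=\gamma\rho$ and $\kappa=p(p-1)$. By (2),
$$(1-2\gamma)\rho\le\kappa\le\rho,\qquad p^4\le1+\gamma .$$
The rows of the table are indexed by $(i,j,a,a')$, with $i\le B$, $j\le m$ and $a,a'\in\{\pm1\}$. The first entry of such a row is
$$\lambda^{-1/2}\big(a\sqrt p,\ a'\sqrt q,\ \boldsymbol 0\big).$$
Each $e=(i',\sigma,T)\in\mathcal C$ contributes $R=1+\lceil\eta/(\gamma g)\rceil$ identical columns, whose entry in this row is
$$\lambda^{-1/2}\big(\zeta\sqrt{3Bp}\;T_{ij},\ a'\sqrt q/2,\ \zeta\boldsymbol w_e\big).$$
Thus $K=1+R|\mathcal C|$.

Without the factor $\lambda^{-1/2}$, the first entry has squared norm $p+q\le\lambda-\gamma\rho$. The other entries have squared norm at most $(3p+10)/16+q/4\le1\le\lambda-\gamma\rho$. So all entries have norm at most $1-\gamma\rho/(2\lambda)$, and Lemma B.1 applies with $\tau=\gamma g/\lambda$. The whole construction takes time $\mathcal O((n/g)^b)$, with $b$ depending only on $\gamma$.

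Write $\nu=\alpha_1$, and let $(1-\nu)\beta(e)$ be the total weight of the copies of $e$. Define $\psi_p(u)\triangleq\log\cosh(pu)-pu^2/2$, and likewise $\psi_q$. The first column is uniform on the four corners of a rectangle, so $S$ factorizes. With $\Phi_0\triangleq\psi_q(1/2)-(p+q)/2$, we obtain
$$\Phi(\boldsymbol\alpha)-\Phi_0=\mathbb E_{i,j,a}\,\psi_p\big(a\nu+(1-\nu)\zeta x_{ij}\big)+\psi_q\Big(\frac{1+\nu}2\Big)-\psi_q\Big(\frac12\Big)-\frac{(1-\nu)^2\zeta^2}2\,\mathcal E(\boldsymbol\beta). \tag{5}$$
We will also use
$$\frac{u^2}2-\frac{u^4}{12}\le\log\cosh u\le\frac{u^2}2-\frac{u^4}{20}\qquad(u^2\le3/2). \tag{6}$$
This follows by integrating $u-u^3/3\le\tanh u\le u-u^3/3+2u^5/15$ for $u\ge0$.

**Step 4: solvable systems.** Take $\nu=0$ and the distribution $\boldsymbol\beta$ from Step 2. By (5), (6) and $\zeta^2\le3\rho$,
$$\Phi-\Phi_0=\psi_p(\zeta)\ge\frac{\kappa\zeta^2}2-\frac{p^4\zeta^4}{12}\ge\rho\zeta^2\Big(\frac{1-2\gamma}2-\frac{1+\gamma}4\Big)=(1-5\gamma)g .$$
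Spread each $\beta(e)$ equally over its $R$ copies, so that $\eta\|\boldsymbol\alpha\|^2\le\eta/R\le\gamma g$. Lemma B.1 then gives
$$\max U\ge\Phi_0+(1-7\gamma)g. \tag{7}$$

**Step 5: diffuse systems.** We first check that weight on the first column does not help. For $u\ge1/2$, we have $\psi_q'(u)\le-q(1-q)u\le-q/4$. Hence
$$\psi_q\Big(\frac{1+\nu}2\Big)-\psi_q\Big(\frac12\Big)\le-\frac{q\nu}8 .$$
By (6), $\psi_p(\nu)\le\rho\nu^2/2-\nu^4/20$ on $[0,1]$. This is nonpositive if $\nu\ge\sqrt{10\rho}$, and at most $2\rho^{3/2}\nu$ otherwise. Since $\sqrt\rho\le\gamma/16$, we get $\psi_p(\nu)\le q\nu/8$ in both cases.

The function $\psi_p$ is even and $\psi_p''\le\kappa\le\rho$. So for every real $v$,
$$\mathbb E_a\,\psi_p(a\nu+v)=\tfrac12\big(\psi_p(\nu+v)+\psi_p(\nu-v)\big)\le\psi_p(\nu)+\rho v^2/2 .$$
Insert these three bounds into (5), and use (4) with $12C\rho\le1$:
$$\Phi-\Phi_0\le\frac{(1-\nu)^2\zeta^2}2\big(\rho\,\mathbb E_{i,j}x_{ij}^2-\mathcal E\big)\le3\gamma\rho\zeta^2=12\gamma g .$$
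Lemma B.1 then gives
$$\max U\le\Phi_0+13\gamma g. \tag{8}$$

**Step 6: conclusion.** Recall that $\theta=1-21\gamma$. In a solvable system, every $\theta g$-optimal vector has $U\ge\Phi_0+14\gamma g$, by (7). In a diffuse system, every vector satisfies (8). Evaluating $U-\Phi_0$ to accuracy $\gamma g/3$ separates the two cases. ∎

## D Proof of Lemma 4.6

### D.1 Systems from 3SAT

A projection game is a bipartite graph with a map $\phi_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e$ if $\phi_e$ sends the label of its left end to the label of its right end.

We use the theorem of Moshkovitz and Raz [18], in its biregular form (see also [19]). For every constant $\gamma>0$, a 3SAT formula of size $n$ can be mapped in polynomial time to a projection game on a biregular graph with $n^{1+o(1)}$ vertices and constant-size alphabets. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\gamma$ of them.

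Take the left vertices as blocks. For each ordered pair $(e,e')$ of edges with a common right end, including $e=e'$, add the test $(i,i',\phi_e,\phi_{e'})$, where $i$ and $i'$ are the left ends. A satisfiable formula gives a solvable system.

Suppose that the formula is unsatisfiable, and let the $\boldsymbol y_i$ be probability vectors. By biregularity, there are $Bd/2$ tests, and each end of a uniform test is a uniform block. A push-forward does not decrease the norm of a nonnegative vector. Hence
$$V(\boldsymbol y)=\tfrac12\,\mathbb E_{\text{test}}\|\phi_e\boldsymbol y_i-\phi_{e'}\boldsymbol y_{i'}\|^2\ge\mathbb E_i\|\boldsymbol y_i\|^2-\mathbb E_{\text{test}}\langle\phi_e\boldsymbol y_i,\phi_{e'}\boldsymbol y_{i'}\rangle .$$
Now label each left vertex $i$ by a draw from $\boldsymbol y_i$. Independently, let each right vertex pick a uniform incident edge $e'$ and draw its label from $\phi_{e'}\boldsymbol y_{i'}$. The last average above is the expected fraction of satisfied edges, so it is at most $\gamma$. The system is therefore $(\gamma,1)$-diffuse. ∎

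### D.2 Systems from Clique

**Construction.** Let $\mathbb F$ be a finite field of size $Q\ge8\ell/\gamma^2$. Identify the vertices of the graph with distinct elements of $\mathbb F^r$, where $Q^r\le Qn$.

The blocks are the axis-parallel planes of $\mathbb F^\ell$. A label of a plane with directions $i\neq j$ is an affine map from the plane to $\mathbb F^r$ whose slopes in these two directions are adjacent vertices. Each block has at most $(Qn)^3$ labels. There are two kinds of tests:

- For every point and every two planes containing it, compare the values at that point.
- For every axis-parallel line and every two planes containing it, compare the restrictions to that line.

The numbers $B$ and $d$ depend only on $\ell$ and $Q$. If $a_1,\dots,a_\ell$ is a clique, the restrictions of the map $o\mapsto\sum_io_ia_i$ pass all tests.

**Diffuseness.** Suppose that there is no $\ell$-clique. Let $\boldsymbol y_P$ be a probability vector for each plane $P$, and set $\omega=\sqrt{Bd\,V(\boldsymbol y)}$. In every test, the two probabilities of any one outcome differ by at most $\omega$.

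For each axis-parallel line $\Lambda$, fix one plane $P$ containing it, and let $\nu_\Lambda$ be the law of the restriction to $\Lambda$ of a label drawn from $\boldsymbol y_P$. Write $\Lambda_i(o)$ for the line through $o$ in direction $i$. Let $c_i(o)$ be the probability that two independent draws from $\nu_{\Lambda_i(o)}$ are distinct but agree at $o$. Distinct affine maps on a line agree at no more than one point, so
$$\mathbb E_o\,c_i(o)\le1/Q. \tag{9}$$

Fix a point $o$. Let $M=M(o)$ be the maximum, over planes $P\ni o$ and values $v$, of the probability under $\boldsymbol y_P$ that the label takes the value $v$ at $o$. Fix a maximizing $v$. By the point tests, every plane through $o$ gives this value a probability in $[M-\omega,M]$.

For each $i$, let $f_i$ be the most likely map under $\nu_{\Lambda_i(o)}$ among the affine maps with value $v$ at $o$. Let $w_i$ be its probability and $a_i$ its slope. Since there is no $\ell$-clique, there are $i\ne j$ such that $\{a_i,a_j\}$ is not an edge.

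Consider the plane through $o$ with directions $i$ and $j$. None of its labels restricts to both $f_i$ and $f_j$, and either restriction forces the value $v$ at $o$. The line tests therefore give
$$(w_i-\omega)+(w_j-\omega)\le M .$$
Exchanging $i$ and $j$ if needed, $w_i\le M/2+\omega$. Let $w\ge M-\omega$ be the probability of the value $v$ at $o$ under $\nu_{\Lambda_i(o)}$. If $M\ge4\omega$, then
$$c_i(o)\ge w(w-w_i)\ge(M-\omega)(M/2-2\omega)\ge\tfrac12(M-4\omega)^2 .$$
Thus $\frac12(M(o)-4\omega)_+^2\le\sum_{i\le\ell}c_i(o)$ for every $o$. By (9) and Jensen's inequality,
$$\mathbb E_oM(o)\le4\omega+\sqrt{2\ell/Q}\le4\omega+\gamma/2 .$$

Finally, $\|\boldsymbol y_P\|^2\le\|\boldsymbol y_P\|_\infty\le M(o)$ for every $o\in P$, and a uniform point of a uniform plane is uniform in $\mathbb F^\ell$. Using $4\omega\le\gamma/2+8\omega^2/\gamma$, we conclude that
$$\mathbb E_P\|\boldsymbol y_P\|^2\le\gamma+\frac{8Bd}\gamma\,V(\boldsymbol y).$$
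The system is $(\gamma,C)$-diffuse with $C=8Bd/\gamma$. ∎
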